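# The exact signal boundary of stepwise feature screening in single-index models with independent bounded covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how weak a signal can be found in a sparse single-index model by procedures that recruit variables one at a time. These include local empirical likelihood screening and its iterative version. The $p\ge n$ covariates are independent on $[0,1]$. A fixed number $s\ge2$ of them contribute, with fixed coefficients and positive $C^2$ densities. The response is centered with Weibull-type tails, and the link is any $\rho$-Hölder function with sup-norm at least $n^{-\kappa}$. Nothing is assumed about the marginal regressions.

When $\log p=n^{\xi+o(1)}$ with $\xi<1$, the critical value of $\kappa$ is $(1-\xi)\rho/(2\rho+2a)$, where $a$ is given explicitly by the complex zeros of the covariates' characteristic functions. For larger $\kappa$, in the worst case and along a subsequence of sample sizes, every stepwise procedure misses all contributing variables even when it retains $p^{1-\eta}$ variables. For smaller $\kappa$, two passes tuned to the model parameters select exactly the right set. For almost every coefficient vector, $a$ is $s-1/2$ or $s$, according to the endpoint values of the densities. For uniform covariates and every coefficient vector, $a=s-1+\tau$, where $\tau$ is a multiplicative Diophantine exponent. In both cases one procedure, which knows none of the parameters, attains the boundary.

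*Key words and phrases.* Diophantine approximation, lower bound, single-index model, sure independence screening.

## 1. Introduction

When explanatory variables far outnumber observations, it is common to examine them separately before fitting a joint model. See Fan and Lv (2008) for linear models, and Fan, Feng and Song (2011), Zhu et al. (2011) and Klusowski and Tian (2021) for nonparametric ones. The guarantees for such methods rest on a lower bound for the marginal effect of each contributing variable.

Chang, Tang and Wu (2016) rank variables by a local empirical likelihood statistic for the marginal regression $f_j(x)=\mathbb E(Y\mid X_j=x)$. Suppose that the $f_j$ have smoothness $\rho$ and that every contributing variable has $\|f_j\|_\infty\gtrsim n^{-\kappa}$. For a sub-Gaussian response, their method then handles $\log p$ nearly as large as $n^{1-2\kappa-2\kappa/\rho}$. They put forward the single-index model $\mathbb E(Y\mid\mathbf X)=m(\boldsymbol\beta^{\mathrm T}\mathbf X)$ as a principal application, and they propose an iteration for variables with no marginal effect. Their condition is still placed on the $f_j$, although the signal in this model is the link $m$.

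This paper asks how far that theory can be taken when smoothness and signal strength are assumed of the link alone. We keep their requirement that the covariate densities be bounded away from zero on a compact interval, and we take the covariates to be independent. We allow any replacement of the screening statistic and any scheme of iteration that scores candidates one at a time. The best possible exponent for $\log p$ turns out to be
$$
1-2\kappa-2a\kappa/\rho ,
$$
where $a\ge s-1/2$ is defined in (2.4) and $s$ is the number of contributing variables.

The result has three consequences. First, stepwise screening forfeits the dimension reduction that motivates the model. It needs a polynomially stronger signal than a joint search that knows the densities but ignores the index structure. Second, the size of the loss depends on the endpoint values of the densities and on the arithmetic of the coefficients. Third, for almost every coefficient vector, two passes with no tuning reach the optimal exponent, so further iteration cannot improve it.

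Earlier theory for sparse single-index models is mostly Gaussian. Neykov, Lin and Liu (2016) and Neykov, Liu and Cai (2016) find optimal sample sizes for support recovery under nondegeneracy conditions on the link. Dudeja and Hsu (2018), Ben Arous, Gheissari and Jagannath (2021) and Chen et al. (2026) measure the difficulty of a fixed link through Hermite expansions. Bruna, Pillaud-Vivien and Zweig (2023) treat a known link under spherical or nearly Gaussian designs. We know of no earlier screening boundary that is uniform over a smoothness class of links.

Our lower bound is closest in spirit to that of Tan, Klusowski and Balasubramanian (2024). Building on Abbe, Boix-Adserà and Misiakiewicz (2022), they use a coupling to show that small marginal signals obstruct greedy trees on binary features.

Our analytic tools come from deconvolution. Recovering a function from several local averages, by interpolating at the zeros of their Fourier transforms, is the approach of Berenstein, Gay and Yger (1990), Casey and Walnut (1994) and Gröchenig, Heil and Walnut (2000). Johnstone and Raimondo (2004) showed that Diophantine approximation governs periodic boxcar deconvolution. For two uniform covariates with generic coefficients, our exponent agrees with their rate over ellipsoids.

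Section 2 defines the procedures and states the boundary. Section 3 evaluates it for special designs and compares it with joint search. Section 4 is a discussion, and the Supplement contains all proofs.

## 2. Main results

### 2.1. Methods

We observe $n$ independent copies $(\mathbf X_i,Y_i)$ of $(\mathbf X,Y)$, where $\mathbf X=(X_1,\dots,X_p)^{\mathrm T}$ and
$$
\mathbb E(Y\mid \mathbf X)=m(T),\qquad T=\sum_{k=1}^s\beta_kX_{J_k},\qquad \mathbb E(Y)=0. \tag{2.1}
$$
The link $m$ and the distinct positions $J_1,\dots,J_s$ are unknown, and the target is $\mathcal M_*=\{J_1,\dots,J_s\}$. We take every $\beta_k>0$, which can be arranged by reflecting covariates, and put $B=\sum_k\beta_k$. When discussing population quantities, we label the contributing variables $1,\dots,s$.

A *stepwise procedure* produces an ordering $j_1,j_2,\dots$ of the variables. After $t$ steps, its history consists of a random seed, the responses, and the indices and data columns of $j_1,\dots,j_t$. Each remaining variable receives a score in $[-\infty,\infty]$, which may be any measurable function of its index, its own column and the history. The highest score determines $j_{t+1}$, with ties going to the smallest index.

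Every marginal ranking is stepwise, whatever its statistic and however its bandwidth is chosen from that column and the responses. So is forward selection. The iteration in Section 4 of Chang, Tang and Wu (2016) scores the residual of each candidate on previously recruited variables. With prescribed batch sizes, everything it recruits therefore lies among the first $d$ terms of a stepwise ordering, where $d$ is the sum of the batch sizes.

We now describe the procedure that attains the boundary. Let $r_n=(\log p/n)^{1/2}$. A *dictionary* is a set $\mathcal U_n$ of polynomially many (in $n$) complex functions on $[0,1]$. It contains the constant $1$, and its members satisfy $\|u\|_2\le1$ and $\|u\|_\infty\le 1/r_n$. Let $\widehat G_l$ be the empirical distribution function of $X_l$, and define
$$
U_j=\max_{u,I}\Big|\frac1n\sum_{i=1}^nY_i\,u(X_{ij})1_I(X_{ij})\Big|,
$$
$$
U_{jl}=\max_{u,I,y}\Big|\frac1n\sum_{i=1}^nY_i\,u(X_{ij})1_I(X_{ij})\{1(X_{il}\le y)-\widehat G_l(y)\}\Big|.
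$$
Here $u\in\mathcal U_n$, while $y$ and the endpoints of the interval $I$ range over $\{0,1/n,\dots,1\}$.

The first pass recruits $\hat\jmath=\arg\max_jU_j$. The second ranks the other variables by $U_{\hat\jmath l}$ and selects
$$
\widehat{\mathcal M}=\{\hat\jmath\}\cup\{l\ne\hat\jmath:U_{\hat\jmath l}\ge\nu_n\},\qquad \nu_n=r_ne^{\sqrt{\log n}}. \tag{2.2}
$$
This procedure is stepwise. Its cost is linear in $p$ and polynomial in $n$.

Our main dictionary adds a frequency to the local window. Let
$$
\mathcal G=\big\{|I|^{-1/2}1_I(x)e^{2\pi \mathrm iqx}:\ q\in\mathbb Z,\ I\subset[0,1]\text{ an interval}\big\}.
$$
Let $\mathcal G_n$ consist of the members with $|q|\le n$, $|I|\ge r_n^2$ and endpoints in $\{0,1/n,\dots,1\}$. With $\mathcal U_n=\mathcal G_n$, the rule (2.2) involves no model parameter.

### 2.2. Theoretical properties

Fix $s\ge2$, $\boldsymbol\beta\in(0,\infty)^s$, positive numbers $\rho,\kappa,\gamma$, and $K\ge1$. Fix also densities $g_1,\dots,g_s\in C^2[0,1]$ with values in $[1/K,K]$. We use the following conditions.

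**(C.1)** The covariates are independent, with densities on $[0,1]$ lying between $1/K$ and $K$.

**(C.2)** Model (2.1) holds, and $X_{J_k}$ has density $g_k$.

**(C.3)** The link has $\rho$-Hölder norm at most $K$ on $[0,B]$, and $\|m\|_\infty\ge n^{-\kappa}$.

**(C.4)** $\mathbb P(|Y|\ge u)\le3\exp\{-(u/K)^\gamma\}$ for all $u>0$.

**(C.5)** $p\ge n$ and $\log p=n^{\xi+o(1)}$ for some $\xi\in[0,1)$.

With $r=\lceil\rho\rceil-1$, the Hölder norm is $\sum_{k\le r}\|m^{(k)}\|_\infty$ plus the Hölder constant of order $\rho-r$ of $m^{(r)}$. Polynomial dimension corresponds to $\xi=0$. We write $\mathcal P_n$ for the laws satisfying (C.1)–(C.4), and we assume (C.5) throughout.

The first proposition shows that iteration cannot help until a contributing variable has been found.

**Proposition 1.** *Let $|m|\le1$, $\mathbb E\,m(T)=0$ and $1\le d<\lfloor p/s\rfloor$. For every stepwise procedure there is a law satisfying* (C.1) *and* (C.2)*, with link $m$ and $Y\in\{-1,1\}$, under which*
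$$
\mathbb P\big(\mathcal M_*\cap\{j_1,\dots,j_d\}\neq\emptyset\big)\le\frac{n\sum_{k=1}^s\mathbb E f_k^2(X_k)+s\log2}{\log(\lfloor p/s\rfloor/d)} .
$$

The procedure may know $m$, $\boldsymbol\beta$ and all the densities. The next proposition shows that one detectable variable is also enough. For a class $\mathcal U$ of functions, put
$$
\|f\|_{\mathcal U}=\sup_{u\in\mathcal U}\ \sup_{I}\Big|\int_If(x)u(x)\,dx\Big|,
$$
where $I$ ranges over all subintervals of $[0,1]$.

**Proposition 2.** *Let $\mathcal U_n$ be dictionaries and let $A_n\to\infty$. Then $\mathbb P(\widehat{\mathcal M}=\mathcal M_*)\to1$ uniformly over the laws in $\mathcal P_n$ with $\max_{k\le s}\|f_k\|_{\mathcal U_n}\ge A_n\nu_n$.*

The second pass thus replaces the usual condition on the weakest marginal effect by a condition on the strongest. What remains is to find how small all $s$ marginal effects can be at once.

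Let $\varphi_j(z)=\int_0^1e^{\mathrm izx}g_j(x)\,dx$ for $z\in\mathbb C$, and let $c_j=\log\{g_j(1)/g_j(0)\}$. We show in Section S.1 that, with finitely many exceptions, the zeros of $\varphi_j$ are simple and have the form
$$
\mu_{jq}=2\pi q+\mathrm ic_j+O(1/|q|),\qquad q\in\mathbb Z,\ |q|\ge q_0\ge1 .
$$
Put $\lambda_{jq}=\mu_{jq}/\beta_j$ and $D_{jq}=\prod_{l\ne j}\varphi_l(\beta_l\lambda_{jq})$. By independence,
$$
\mathbb E(e^{\mathrm i\lambda_{jq}T}\mid X_j=x)=D_{jq}e^{\mathrm i\mu_{jq}x},\qquad \mathbb E(e^{\mathrm i\lambda_{jq}T}\mid X_l)=0\quad(l\neq j). \tag{2.3}
$$
So the frequency $\lambda_{jq}$ of a link can be seen only through $X_j$, and it is damped there by the factor $D_{jq}$. Define the *resonance exponent*
$$
a=\inf\Big\{b>0:\ \sum_{j=1}^s\sum_{|q|\ge q_0}|q|^{-2b}|D_{jq}|^{-2}<\infty\Big\}. \tag{2.4}
$$
We set $a=\infty$ if there is no such $b$, or if two of the functions $z\mapsto\varphi_j(\beta_jz)$ have a common zero. It is always true that $a\ge s-1/2$. Finally, let
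$$
\kappa_*=\frac{(1-\xi)\rho}{2(\rho+a)},
$$
with $\kappa_*=0$ when $a=\infty$.

**Theorem 1.** *Let $\kappa>\kappa_*$, $0<\eta<1$ and $d=\lfloor p^{1-\eta}\rfloor$. Then*
$$
\liminf_{n\to\infty}\ \sup_{\text{stepwise}}\ \inf_{\mathbb P\in\mathcal P_n}\mathbb P\big(\mathcal M_*\cap\{j_1,\dots,j_d\}\ne\emptyset\big)=0 .
$$

**Theorem 2.** *Let $\kappa<\kappa_*$. There are dictionaries, depending on the fixed parameters but not on the link or the positions, for which* (2.2) *satisfies*
$$
\inf_{\mathbb P\in\mathcal P_n}\mathbb P(\widehat{\mathcal M}=\mathcal M_*)\to1 .
$$

Exact selection therefore has the same critical exponent as placing a single contributing variable in a list of length $p^{1-\eta}$. The second pass cannot be omitted. By (2.3), a binary response whose link is a small multiple of $\operatorname{Re}e^{\mathrm i\lambda_{jq}t}$ is independent of each $X_l$ with $l\ne j$.

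## 3. Applications to some special designs

### 3.1. Generic coefficients

Call a density $g$ *balanced* if $g(0)=g(1)$. Every symmetric density is balanced.

**Theorem 3.** *Fix $g_1,\dots,g_s$. For Lebesgue almost every $\boldsymbol\beta\in(0,\infty)^s$,*
$$
a=\begin{cases}s-\tfrac12,&\text{if at most one }g_k\text{ is balanced},\\ s,&\text{if at least two are balanced}.\end{cases}
$$
*For these $\boldsymbol\beta$, Theorem 1 holds with $\lim$ in place of $\liminf$, and Theorem 2 holds with $\mathcal U_n=\mathcal G_n$. For every $\boldsymbol\beta$, the displayed value is a lower bound for $a$.*

With symmetric covariates and generic coefficients, the limiting exponent for $\log p$ is thus $1-2\kappa-2s\kappa/\rho$. Compared with the exponent of Chang, Tang and Wu (2016), placing the hypotheses on the link multiplies the smoothness term by $s$. No choice of statistic or of stepwise iteration removes that factor.

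### 3.2. Uniform covariates

For uniform covariates, $a$ can be evaluated for every coefficient vector. Let $\langle x\rangle$ be the distance from $x$ to the nearest integer, and define
$$
\tau(\boldsymbol\beta)=\sup\Big\{\tau:\ \min_{j\le s}\prod_{l\ne j}\langle q\beta_l/\beta_j\rangle\le q^{-\tau}\text{ for infinitely many }q\in\mathbb N\Big\}.
$$
Dirichlet's theorem gives $\tau(\boldsymbol\beta)\in[1,\infty]$.

**Theorem 4.** *If $g_1=\dots=g_s=1$, then $a=s-1+\tau(\boldsymbol\beta)$ for every $\boldsymbol\beta$, and Theorem 2 holds with $\mathcal U_n=\mathcal G_n$.*

Suppose that $1,\alpha_1,\dots,\alpha_k$ are real algebraic numbers, linearly independent over $\mathbb Q$. Schmidt (1970) proved that $q^{1+\epsilon}\prod_l\langle q\alpha_l\rangle<1$ then has finitely many solutions $q\in\mathbb N$ for each $\epsilon>0$. Hence $a=s$ whenever the coefficients are algebraic and linearly independent over $\mathbb Q$.

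For $s=2$, the number $a=1+\tau$ is the irrationality exponent of $\beta_2/\beta_1$ when that ratio is irrational, and it is infinite otherwise. As the ratio varies, $\kappa_*$ therefore takes every value in $[0,(1-\xi)\rho/(2\rho+4)]$.

### 3.3. Comparison with joint search

The obstruction in Theorem 1 comes from examining variables one at a time.

**Proposition 3.** *Suppose that the covariate densities and the fixed parameters are known. If $\kappa<(1-\xi)\rho/(2\rho+s)$, a search over all subsets of size $s$ recovers $\mathcal M_*$ with probability tending to one, uniformly over $\mathcal P_n$.*

The proof of Theorem 1 grants stepwise procedures the same knowledge. Since $2a\ge2s-1>s$, there is a polynomial gap for every design and every coefficient vector considered here. The table gives some values for $\rho=2$ and polynomial $p$.

| Densities | Coefficients | $a$ | $\kappa_*$ | Joint search succeeds for |
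|---|---|---|---|---|
| $\propto1+x$ | almost every, $s=2$ | $3/2$ | $2/7$ | $\kappa<1/3$ |
| uniform | $(1,\sqrt2)$ | $2$ | $1/4$ | $\kappa<1/3$ |
| uniform | $(1,\alpha)$, $\alpha$ of irrationality exponent 4 | $4$ | $1/6$ | $\kappa<1/3$ |
| uniform | $(1,1)$ | $\infty$ | $0$ | $\kappa<1/3$ |
| uniform | $(1,\sqrt2,\sqrt3,\sqrt5)$ | $4$ | $1/6$ | $\kappa<1/4$ |

## 4. Discussion

We have found the exact exponent at which stepwise screening breaks down in single-index models with independent bounded covariates. The assumption that densities stay away from zero on a compact interval has a substantive role, because the jumps at the endpoints make the characteristic functions decay slowly. For standard normal covariates, the link $\delta\sin(\omega t)$ has marginal effects at most $\delta e^{-c\omega^2}$. The proof of Proposition 1 applies unchanged. With $\omega$ a large multiple of $\sqrt{\log n}$, it shows that stepwise screening can already fail for links of size $(\log n)^{-\rho/2}$.

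Several questions are left open. Our constants depend on $s$ and $\boldsymbol\beta$, and the upper bounds use independence. The least favorable responses are binary, so we make no claim for the subclass with homoscedastic normal errors. We also do not determine the behavior at $\kappa=\kappa_*$. For three uniform covariates, the products that control it are those in Littlewood's conjecture.

## Supplement: proofs

The positive constants $c$ and $C$ may depend on the fixed parameters and on auxiliary exponents, but never on $n$ or $m$. We write $\delta=n^{-\kappa}$ and take $n$ large.

### S.1. Zeros of the characteristic functions

Let $e_j(z)=g_j(1)e^{\mathrm iz}-g_j(0)$, whose zeros are $\mu^0_{jq}=2\pi q+\mathrm ic_j$. Two integrations by parts give
$$
\mathrm iz\varphi_j(z)=e_j(z)+O\{(1+e^{-\operatorname{Im}z})/|z|\}. \tag{S.1}
$$
Fix a small $\theta>0$. Outside the open discs of radius $\theta$ about the $\mu_{jq}^0$, we have $|e_j(z)|\ge c(1+e^{-\operatorname{Im}z})$. Hence, for such $z$ with $|z|$ large,
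$$
|z\varphi_j(z)|\ge c\,(1+e^{-\operatorname{Im}z}). \tag{S.2}
$$
By Rouché's theorem, each disc with $|q|$ large contains exactly one zero $\mu_{jq}$, and it is simple. There are finitely many other zeros. From (S.1), $\mu_{jq}=\mu_{jq}^0+O(1/|q|)$. Differentiating (S.1), with Cauchy's estimate for the remainder, gives
$$
\mu_{jq}\varphi_j'(\mu_{jq})=g_j(0)+O(1/|q|). \tag{S.3}
$$
Let $Z_j=\{\operatorname{Re}\mu_{jq}:|q|\ge q_0\}$. In any fixed horizontal strip, for $|z|$ large,
$$
c\operatorname{dist}(\operatorname{Re}z,Z_j)\le|z\varphi_j(z)|\le C. \tag{S.4}
$$
The upper bound follows from (S.1). The lower bound follows from (S.2) outside the discs, and from the minimum modulus principle for $z\varphi_j(z)/(z-\mu_{jq})$ inside them. In particular $|D_{jq}|\le C|q|^{1-s}$, so $a\ge s-1/2$.

### S.2. The lower bound

**Proof of Proposition 1.** Take $s$ disjoint blocks of $p'=\lfloor p/s\rfloor$ variables. Give block $k$ the density $g_k$, and give any leftover variables the density $g_1$. Draw $J_k$ uniformly from block $k$, independently over $k$. Let $Y\in\{-1,1\}$ have conditional mean $m(T)$.

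Fix $k$, and run the procedure with the candidates $J_l$, $l\ne k$, removed. Let $L_k$ be the first $d$ variables that this modified run recruits. Removing candidates that have not yet been chosen changes neither the history nor any other score. So if $J_k$ is the first contributing variable in the original ordering, and it appears within $d$ steps, then $J_k\in L_k$. The probability in the proposition, averaged over the positions, is therefore at most $\sum_k\mathbb P(J_k\in L_k)$.

The list $L_k$ is a function of $W$, which consists of the seed, the indices $J_l$ with $l\neq k$, the responses, and the columns not removed. Let $\mathbb P_0$ be the law of $(J_k,W)$ when the responses are fair signs independent of everything else. Under $\mathbb P_0$, the index $J_k$ is independent of $W$, so $\mathbb P_0(J_k\in L_k)\le d/p'$.

The true law of $(J_k,W)$ has density $\prod_i\{1+Y_if_k(X_{iJ_k})\}$ with respect to $\mathbb P_0$. Since $\log(1+x)\le x$, its Kullback–Leibler divergence from $\mathbb P_0$ is at most $n\mathbb Ef_k^2$. Fano's inequality gives
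$$
\mathbb P(J_k\in L_k)\log(p'/d)\le n\mathbb Ef_k^2+\log2 .
$$
Sum over $k$, and choose positions at which the probability does not exceed its average. ∎

**Proof of Theorem 1.** Suppose first that two of the functions $\varphi_j(\beta_j\,\cdot)$ vanish at the same $\lambda$. The link $m(t)=\delta\operatorname{Re}e^{\mathrm i\lambda(t-B/2)}$ has mean zero and satisfies (C.3), and all its marginal regressions vanish. Proposition 1 gives the claim.

Otherwise, put
$$
V(Q)^2=\max_j\sum_{q_0\le|q|\le Q}|D_{jq}|^{-2}.
$$
Take $Q=Q_n=c_0\delta^{-1/\rho}$, let $j$ attain the maximum, and define
$$
m(t)=\frac{\delta}{V(Q)^2}\operatorname{Re}\sum_{q_0\le|q|\le Q}|D_{jq}|^{-2}e^{\mathrm i\lambda_{jq}(t-B/2)} .
$$
Then $m(B/2)=\delta$. The $\lambda_{jq}$ have bounded imaginary parts, so $\|m^{(k)}\|_\infty\le C\delta Q^k$ for $0\le k\le\lceil\rho\rceil$. Thus $|m|\le1$, and the Hölder norm is at most $C\delta Q^\rho\le K$ when $c_0$ is small. A binary response satisfies (C.4).

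By (2.3), $\mathbb E\,m(T)=0$ and $f_l=0$ for $l\ne j$. Also
$$
f_j(x)=\operatorname{Re}\sum_qb_qe^{\mathrm i\mu_{jq}x},\qquad |b_q|\le C\delta V(Q)^{-2}|D_{jq}|^{-1}.
$$
We have $e^{\mathrm i\mu_{jq}x}=e^{-c_jx}e^{2\pi \mathrm iqx}+O(1/|q|)$ uniformly on $[0,1]$. Parseval's identity and the Cauchy–Schwarz inequality therefore give
$$
\|f_j\|_2^2\le C\sum_q|b_q|^2\le C\delta^2/V(Q)^2.
$$
By Proposition 1, the quantity in the theorem is at most
$$
C\,\frac{1+n\delta^2V(Q_n)^{-2}}{\log p}. \tag{S.5}
$$

Since $\kappa>\kappa_*$, we can choose $0<b<a$ with $1-2\kappa(1+b/\rho)<\xi$. There are arbitrarily large $Q$ with $V(Q)\ge Q^b$, because otherwise dyadic summation in (2.4) would give $a\le b$. For each such $Q$, let $n$ be the least integer with $Q_n\ge Q$. Then $Q_n\le CQ$, so $V(Q_n)\ge cQ_n^b$. Along these $n$, the bound (S.5) tends to zero. ∎

### S.3. The two passes

Let $\mathcal U$ contain $1$ and lie in the unit ball of $L_2[0,1]$. For every interval $I$ and every $v\in C^1[0,1]$,
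$$
\Big|\int_If\Big|\le\|f\|_{\mathcal U}\le\|f\|_\infty,\qquad \|vf\|_{\mathcal U}\le(\|v\|_\infty+\|v'\|_1)\|f\|_{\mathcal U}. \tag{S.6}
$$
The last inequality follows by integration by parts.

For distinct contributing variables $j$ and $l$, let $H(x,v)=\mathbb E(Y\mid X_j=x,X_l=v)$, and define
$$
E_y(x)=\int_0^y\{H(x,v)-f_j(x)\}g_l(v)\,dv,\qquad N_{jl}=\sup_{0\le y\le1}\|g_jE_y\|_{\mathcal U}.
$$

**Lemma 1.** *We have $\|f_j\|_{\mathcal U}\le CN_{jl}$, with $C$ independent of $\mathcal U$.*

*Proof.* Write $\epsilon=N_{jl}$ and $\alpha=\beta_l/\beta_j$. By (S.6), $\|E_y\|_{\mathcal U}\le C\epsilon$ for all $y$. Integrating by parts in $v$ against $1/g_l$ gives
$$
\Big\|\int_y^{y+1/2}\{H(\cdot,v)-f_j\}\,dv\Big\|_{\mathcal U}\le C\epsilon\qquad(0\le y\le1/2).
$$
The index structure gives $H(x,v)=F(x+\alpha v)$ for a continuous function $F$. Put $A(t)=2\int_0^{1/2}F(t+\alpha v)\,dv$ and $\ell=\min(\alpha,1)/2$. The last display implies
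$$
\|A(\cdot+v)-f_j\|_{\mathcal U}\le C\epsilon\qquad(0\le v\le\ell). \tag{S.7}
$$
Let $\bar A(x)=\ell^{-1}\int_0^\ell A(x+v)\,dv$. Averaging (S.7) gives $\|\bar A-f_j\|_{\mathcal U}\le C\epsilon$. For $0\le x\le1-\ell$ and $0\le v\le\ell$, (S.6) and (S.7) also give
$$
|\bar A(x+v)-\bar A(x)|=\ell^{-1}\Big|\int_x^{x+\ell}\{A(t+v)-A(t)\}\,dt\Big|\le C\epsilon .
$$
A bounded number of such steps connects $0$ to any point of $[0,1]$. Hence $\|\bar A-\bar A(0)\|_\infty\le C\epsilon$, and so $\|f_j-\bar A(0)\|_{\mathcal U}\le C\epsilon$. Finally, since $\int f_jg_j=0$,
$$
|\bar A(0)|=\Big|\int\{f_j-\bar A(0)\}g_j\Big|\le C\epsilon. \qquad∎
$$

**Lemma 2.** *Consider at most $p^C$ functions $w$ with $\mathbb E|w(\mathbf X)|^2\le C$ and $|w|\le C/r_n$. With probability tending to one, uniformly over $\mathcal P_n$,*
$$
\max_w\Big|\frac1n\sum_iY_iw(\mathbf X_i)-\mathbb E\{Yw(\mathbf X)\}\Big|\le C'r_n(\log n)^{1/\gamma}.
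$$

*Proof.* Let $M=K(3\log n)^{1/\gamma}$. By (C.4), all $|Y_i|<M$ with probability at least $1-3n^{-2}$. By the Cauchy–Schwarz inequality, replacing $Y$ with $Y1(|Y|<M)$ changes each expectation by $O(n^{-3/4})$. The truncated summands have variance at most $CM^2$ and modulus at most $CM/r_n$. Since $nr_n^2=\log p$, Bernstein's inequality and a union bound finish the proof. ∎

**Proof of Proposition 2.** Take $\mathcal U=\mathcal U_n$. Put $N_j=\|g_jf_j\|_{\mathcal U}$ for contributing $j$, and $N_j=0$ otherwise. For contributing $j$ and noncontributing $l$, put $N_{jl}=0$.

By independence and $\mathbb E(Y)=0$, these are the population versions of $U_j$ and $U_{jl}$, except that $I$ and $y$ are not restricted to the grid. Since $|m|\le K$ and $\|u\|_2\le1$, that restriction changes them by $O(n^{-1/2})$. By Hoeffding's inequality, with probability tending to one, every $\widehat G_l(y)$ on the grid is within $Cr_n$ of its mean.

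Lemma 2 now shows that, with probability tending to one, $|U_j-N_j|=o(\nu_n)$ for all $j$, and $|U_{jl}-N_{jl}|=o(\nu_n)$ for all contributing $j$ and all $l\ne j$. By (S.6), $N_j\asymp\|f_j\|_{\mathcal U}$ for contributing $j$. So $\hat\jmath$ contributes and $\|f_{\hat\jmath}\|_{\mathcal U}\ge cA_n\nu_n$. By Lemma 1, $N_{\hat\jmath l}\ge cA_n\nu_n$ for every other contributing $l$, whereas $N_{\hat\jmath l}=0$ for the rest. ∎

### S.4. Recovering the link from its marginal regressions

Choose a smooth kernel $\mathcal K$ with compact support in $(0,1)$, with $\int\mathcal K=1$ and $\int x^k\mathcal K(x)\,dx=0$ for integers $1\le k<\rho$. For $t\in[0,B]$ and small $h$, let
$$
\psi_t(x)=h^{-1}\mathcal K\{\pm(x-t)/h\},\qquad \Psi_t(z)=\int\psi_t(x)e^{\mathrm izx}\,dx.
$$
The sign is chosen so that $\psi_t$ is supported in $(0,B)$. Taylor's theorem gives $|\int m\psi_t-m(t)|\le Ch^\rho$. In any fixed horizontal strip, for every $L$,
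$$
|\Psi_t(z)|+|\Psi_t'(z)|\le C_L(1+h|z|)^{-L}. \tag{S.8}
$$
Put
$$
N=\max_{j\le s}\|f_j\|_{\mathcal G},\qquad F_{jq}=\int_0^1f_j(x)e^{c_jx}e^{-2\pi \mathrm iqx}\,dx.
$$
By (S.6), $|F_{jq}|\le CN$.

**Lemma 3.** *If $a<\infty$, then, uniformly in $t$ and small $h$,*
$$
\int m\psi_t=\sum_{j=1}^s\sum_{|q|\ge q_0}\frac{\Psi_t(\lambda_{jq})}{D_{jq}}\{F_{jq}+O(N/|q|)\}+O(N). \tag{S.9}
$$

*Proof.* Write $\Psi=\Psi_t$ and $\Phi(z)=\prod_j\varphi_j(\beta_jz)$.

*Step 1: partial fractions.* For small $\theta$, there are $R_k\to\infty$ such that $\operatorname{dist}(\beta_jR,2\pi\mathbb Z)\ge\theta$ for all $j$ and all $|R-R_k|\le\theta$. This is because the excluded values of $R_k$ have upper density $O(\theta)$.

Let $\Gamma_R$ be the square with vertices $\pm R\pm \mathrm iR$. For these $R$ and large $k$, (S.2) gives
$$
|\Phi(\zeta)|\ge cR^{-s}(1+e^{-B\operatorname{Im}\zeta})\qquad(\zeta\in\Gamma_R).
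$$
Integrating by parts $s+2$ times in $\Psi$ then gives $|\Psi/\Phi|\le C_hR^{-2}$ on $\Gamma_R$.

Let $S_k$ be the sum of the principal parts of $\Psi/\Phi$ at its poles inside $\Gamma_{R_k}$. Given a real $z$ with $\Phi(z)\neq0$, choose $R\in\{R_k-\theta,R_k+\theta\}$ with $\big||z|-R\big|\ge\theta$. By the residue theorem,
$$
\frac{\Psi(z)}{\Phi(z)}1(|z|<R)-S_k(z)=\frac1{2\pi \mathrm i}\oint_{\Gamma_R}\frac{\Psi(\zeta)}{\Phi(\zeta)}\frac{d\zeta}{\zeta-z}.
$$
It follows that
$$
|\Psi(z)-\Phi(z)S_k(z)|\le|\Psi(z)|1(|z|\ge R_k-\theta)+C_h|\Phi(z)|/R_k.
$$
So $\Phi S_k\to\Psi$ in $L_2(\mathbb R)$ for each fixed $h$.

Let $\Lambda$ be the functional that sends the Fourier transform of $W\in L_2(\mathbb R)$ to $\int_0^BmW$. It is continuous by Plancherel's theorem. Therefore $\int m\psi_t=\lim_k\Lambda(\Phi S_k)$.

*Step 2: each pole involves one marginal regression.* If $\varphi_j(\mu)=0$, integration by parts gives
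$$
\frac{\varphi_j(z)}{z-\mu}=\int_0^1w_\mu(x)e^{\mathrm izx}\,dx,\qquad w_\mu(x)=-\mathrm ie^{-\mathrm i\mu x}\int_0^xe^{\mathrm i\mu y}g_j(y)\,dy .
$$
By iteration, $\varphi_j(z)/(z-\mu)^r$ is the transform of some $w\in C^1[0,1]$ whenever $r$ is at most the multiplicity of $\mu$. Multiplication by the other factors of $\Phi$ corresponds to convolution with the law of $\sum_{l\ne j}\beta_lX_l$. Hence
$$
\Lambda\Big\{\frac{\Phi(z)}{(\beta_jz-\mu)^r}\Big\}=\int_0^1w(x)\,\mathbb E\,m\Big(\beta_jx+\sum_{l\ne j}\beta_lX_l\Big)dx=\int_0^1f_jw .
$$
Since $a<\infty$, each zero of $\Phi$ belongs to only one factor. This formula therefore covers every term of $\Phi S_k$.

At the finitely many exceptional zeros, the coefficients of the principal parts are fixed linear combinations of $\Psi$ and its derivatives. These are bounded uniformly in $t$ and $h$, because $\|\psi_t\|_1\le C$. By (S.6), such zeros contribute $O(N)$. The zero $\mu=\mu_{jq}$ contributes
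$$
\frac{\Psi(\lambda_{jq})}{D_{jq}}\cdot\frac{\int f_j\,\mu w_\mu}{\mu\varphi_j'(\mu)} . \tag{S.10}
$$

*Step 3: the large zeros.* Two more integrations by parts give
$$
\mu w_\mu(x)=-g_j(x)+g_j(0)e^{-\mathrm i\mu x}+\frac{g_j'(x)}{\mathrm i\mu}-\frac{e^{-\mathrm i\mu x}}{\mathrm i\mu}\Big\{g_j'(0)+\int_0^xe^{\mathrm i\mu y}g_j''(y)\,dy\Big\}.
$$
Since $\mu=2\pi q+\mathrm ic_j+O(1/|q|)$, this equals
$$
-g_j(x)+g_j(0)e^{c_jx}e^{-2\pi \mathrm iqx}+v_1(x)+v_2(x)e^{-2\pi \mathrm iqx},
$$
where $v_1$ and $v_2$ have $C^1$ norms $O(1/|q|)$. By $\int f_jg_j=0$, (S.6) and (S.3), the second factor in (S.10) is $F_{jq}+O(N/|q|)$. The resulting series converges absolutely, by (S.8) and the polynomial growth of $1/|D_{jq}|$. ∎

**Lemma 4.** *We have $N\le\max_j\|f_j\|_{\mathcal G_n}+Cr_n$.*

*Proof.* The density of $\sum_{l\ne j}\beta_lX_l$ has bounded variation on $\mathbb R$, and $|m|\le K$. So $f_j$ is bounded and Lipschitz, uniformly in $m$.

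The norm $\|f_j\|_{\mathcal G}$ is the supremum of $|I|^{-1/2}|\int_If_je^{2\pi \mathrm iqx}dx|$ over $q$ and $I$. If $|I|\le3r_n^2$, this quantity is at most $Cr_n$.

Now let $|I|>3r_n^2$. If $|q|>n$, the integral is $O(1/n)$ by integration by parts. If $|q|\le n$, shrinking $I$ to the grid changes the integral by $O(1/n)$ and leaves a length of at least $r_n^2$. In both cases the error is at most $C/(nr_n)\le Cr_n$. ∎

**Proof of Theorem 2.** Choose $b>a$ with $\kappa(1+b/\rho)<(1-\xi)/2$, and let $h=c_0\delta^{1/\rho}$. Then $\delta h^b$ exceeds $r_n$ by a positive power of $n$.

Since $\kappa<\min(\rho,1)$, some $t\in n^{-1}\mathbb Z\cap[0,B]$ has $|m(t)|\ge3\delta/4$. For small $c_0$, this $t$ has $|\int m\psi_t|\ge\delta/2$. By Proposition 2, it therefore suffices to find a dictionary such that, for all $t$ in this grid,
$$
\Big|\int m\psi_t\Big|\le Ch^{-b}\Big(\max_j\|f_j\|_{\mathcal U_n}+r_n\Big). \tag{S.11}
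$$
Define
$$
u_{jt}(x)=\sum_{|q|\ge q_0}\Psi_t(\lambda_{jq})D_{jq}^{-1}e^{-2\pi \mathrm iqx}.
$$
By (2.4), (S.8) and Parseval's identity, $\|u_{jt}\|_2\le Ch^{-b}$. By the Cauchy–Schwarz inequality, for large $L$,
$$
\|u_{jt}\|_\infty\le C\Big\{\sum_q|q|^{2b}(1+h|q|)^{-2L}\Big\}^{1/2}\le Ch^{-b-1/2}.
$$
Let $\mathcal U_n$ consist of $\mathcal G_n$ and the functions $ch^bu_{jt}$, for $j\le s$ and $t$ in the grid. This is a dictionary when $c$ is small, because $r_n=o(h^{1/2})$.

The main term of (S.9) equals $\sum_j\int f_je^{c_jx}u_{jt}$. By (S.6), its modulus is at most $Ch^{-b}\max_j\|f_j\|_{\mathcal U_n}$. By the Cauchy–Schwarz inequality, the error terms total at most
$$
CN\Big(1+\sum_j\|u_{jt}\|_2\Big)\le Ch^{-b}N.
$$
Lemma 4 now gives (S.11). ∎

### S.5. Evaluation of the exponent

By Lemma 4 and (S.11), the dictionary $\mathcal G_n$ suffices in Theorem 2 if, for every $b>a$,
$$
\Big|\int m\psi_t\Big|\le Ch^{-b}N. \tag{S.12}
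$$
Suppose that there are no common zeros and that, for a given $b>0$,
$$
\sum_j\sum_{|q|\ge q_0}|q|^{-b}|D_{jq}|^{-1}<\infty. \tag{S.13}
$$
Then $a\le b$, and (S.8) and (S.9) give (S.12) for that $b$. Below, when $j$ is fixed, we write $\alpha_l=\beta_l/\beta_j$.

**Proof of Theorem 3.** Each $\varphi_j$ has countably many zeros, and none is at the origin. So common zeros occur only on a null set of $\boldsymbol\beta$, which we discard.

*Case 1: at most one density is balanced.* At most one $c_j$ is zero, so the numbers $c_j/\beta_j$ are distinct for almost every $\boldsymbol\beta$. Fix $j$, and put $\lambda_q^0=\mu^0_{jq}/\beta_j$ and $\vartheta_l=e^{c_l-\alpha_lc_j}$. Then $\vartheta_l\ne1$ for $l\ne j$, and (S.1) gives
$$
\frac1{D_{jq}}=(\lambda_q^0)^{s-1}P(q)\{1+O(1/|q|)\},\qquad P(q)=\prod_{l\ne j}\frac{\mathrm i\beta_l}{g_l(0)(\vartheta_le^{2\pi \mathrm iq\alpha_l}-1)} .
$$
Hence $|D_{jq}|\asymp|q|^{1-s}$, so $a=s-1/2$ and $V(Q)\asymp Q^{s-1/2}$. The bound (S.5) then tends to zero along the whole sequence.

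It remains to prove (S.12). Expanding each factor of $P$ in a geometric series gives
$$
P(q)=\sum_\nu b_\nu e^{2\pi \mathrm iqx_\nu},\qquad x_\nu\in\mathbb R,\quad\sum_\nu|b_\nu|<\infty.
$$
Replace the $(j,q)$ term of (S.9) by $(\lambda_q^0)^{s-1}\Psi_t(\lambda_q^0)P(q)F_{jq}$, and extend the sum to all $q\in\mathbb Z$. By (S.8), the total error is at most
$$
CN\Big\{1+\sum_{q\neq0}|q|^{s-2}(1+h|q|)^{-L}\Big\}\le CNh^{1-s}.
$$
Next, $(\lambda_q^0)^{s-1}\Psi_t(\lambda_q^0)=\int_{\mathbb R}\chi(x)e^{2\pi \mathrm iqx}dx$, where
$$
\chi(x)=\mathrm i^{s-1}\beta_j\psi_t^{(s-1)}(\beta_jx)e^{-c_jx}.
$$
By Poisson summation, the new sum over $q$ equals
$$
\sum_\nu b_\nu\sum_{k\in\mathbb Z}\int_0^1f_j(x)e^{c_jx}\chi(x-x_\nu+k)\,dx .
$$
The function $\chi$ is supported in an interval of length $h/\beta_j$, so at most two values of $k$ contribute for each $\nu$. Its supremum and total variation are $O(h^{-s})$. Also $|\int_If_j|\le|I|^{1/2}N$ for every interval $I$. Integration by parts therefore bounds each integral by $Ch^{1/2-s}N$. This proves (S.12) for every $b\ge s-1/2$.

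*Case 2: at least two densities are balanced.* Say $c_1=c_2=0$, and let $\alpha=\beta_2/\beta_1$. By (S.1), for $q\ge q_0$,
$$
|D_{1q}|\le Cq^{1-s}(\langle q\alpha\rangle+1/q).
$$
For every $\alpha$, there are infinitely many $q$ with $\langle q\alpha\rangle\le1/q$. For these $q$ we have $|D_{1q}|\le Cq^{-s}$. So $a\ge s$ for every $\boldsymbol\beta$.

By the Borel–Cantelli lemma, almost every $\alpha$ satisfies $\langle q\alpha\rangle\ge c_\epsilon q^{-1-\epsilon}$ for all $q\ge1$ and $\epsilon>0$. For each integer $Q$, Dirichlet's theorem supplies $q\le Q$ with $\langle q\alpha\rangle\le1/Q$, and then $q\ge cQ^{1/(1+\epsilon)}$. Thus $V(Q)\ge cQ^{s/(1+\epsilon)}$ for all large $Q$. Once $a=s$ is established, this gives Theorem 1 along the whole sequence.

It now suffices to prove (S.13) with $b=s+\epsilon$, for each $\epsilon>0$ and almost every $\boldsymbol\beta$. Fix $j$, a compact interval $J\subset(0,\infty)$, and $\sigma$ with $1/(1+\epsilon)<\sigma<1$. By (S.4), for large $|q|$,
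$$
\int_J|q\,\varphi_l(\alpha\mu_{jq})|^{-\sigma}d\alpha\le C\int_J\operatorname{dist}(\alpha\operatorname{Re}\mu_{jq},Z_l)^{-\sigma}d\alpha\le C .
$$
For the last bound, substitute $x=\alpha\operatorname{Re}\mu_{jq}$. This gives a factor $O(1/|q|)$ and an integral with $O(|q|)$ integrable singularities, spaced about $2\pi$ apart.

Now $D_{jq}=\prod_{l\ne j}\varphi_l(\alpha_l\mu_{jq})$, and $x\mapsto x^\sigma$ is subadditive. Hence
$$
\int_{J^{s-1}}\Big(\sum_{|q|\text{ large}}|q|^{-s-\epsilon}|D_{jq}|^{-1}\Big)^\sigma\prod_{l\ne j}d\alpha_l\le C\sum_{q\ne0}|q|^{-(1+\epsilon)\sigma}<\infty .
$$
So the series converges almost everywhere. Taking countably many $J$ and $\epsilon$ completes the proof. ∎

**Proof of Theorem 4.** If some ratio of coefficients is rational, there is a common zero, and $a=\tau(\boldsymbol\beta)=\infty$. Assume that all ratios are irrational. The zeros are $\mu_{jq}=2\pi q$ for $q\ne0$, and
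$$
|D_{jq}|=\prod_{l\ne j}\frac{|\sin(\pi q\alpha_l)|}{\pi|q|\alpha_l}\asymp|q|^{1-s}\,\Pi_j(q),\qquad \Pi_j(q)=\prod_{l\ne j}\langle q\alpha_l\rangle .
$$
If $\tau'<\tau(\boldsymbol\beta)$, the terms of (2.4) with $b=s-1+\tau'$ do not tend to zero. Hence $a\ge s-1+\tau(\boldsymbol\beta)$.

Now let $\tau(\boldsymbol\beta)<\tau'<\infty$. Then $\tau'>1$, and $\Pi_j(q)\ge cq^{-\tau'}$ for all $q\ge1$. We use a classical spacing argument; compare Kuipers and Niederreiter (1974, Chapter 2).

Classify $q\in\{1,\dots,Q\}$ by the integers $k_l$ for which $2^{-k_l-1}<\langle q\alpha_l\rangle\le2^{-k_l}$, and put $v=\prod_{l\neq j}2^{-k_l}$. A nonempty class has $v\ge cQ^{-\tau'}$, so there are $O\{\log^{s-1}(2Q)\}$ nonempty classes.

Adjoin $0$ to a class, and let $q<q'$ be two of its members. Then $\Pi_j(q'-q)\le2^{s-1}v$, which forces $q'-q\ge cv^{-1/\tau'}$. The class therefore has at most $CQv^{1/\tau'}$ positive members. Their contribution to $\sum1/\Pi_j(q)$ is at most $CQv^{1/\tau'-1}\le CQ^{\tau'}$. Consequently
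$$
\sum_{q=1}^Q\frac1{\Pi_j(q)}\le CQ^{\tau'}\log^{s-1}(2Q).
$$
Dyadic summation gives (S.13) for every $b>s-1+\tau'$. Let $\tau'$ decrease to $\tau(\boldsymbol\beta)$. ∎

### S.6. Joint search

**Proof of Proposition 3.** Let $h=c_0\delta^{1/\rho}$. For $x\in[0,1]$, let $k_x(v)=h^{-1}\mathcal K\{\pm(v-x)/h\}$, with the sign chosen so that its support lies in $(0,1)$. Write $\pi_l$ for the density of $X_l$. For $|S|=s$ and $\mathbf x\in\{0,1/n,\dots,1\}^S$, put
$$
\widehat m_S(\mathbf x)=\frac1n\sum_iY_i\prod_{l\in S}\frac{k_{x_l}(X_{il})}{\pi_l(X_{il})}.
$$
Select the $S$ that maximizes
$$
\min_{l\in S}\ \max_{\mathbf x,\mathbf x'}|\widehat m_S(\mathbf x)-\widehat m_S(\mathbf x')|,
$$
where $\mathbf x$ and $\mathbf x'$ differ only in coordinate $l$.

The condition on $\kappa$ makes $r_nh^{-s/2}$ smaller than $\delta$ by a power of $n$. Apply Lemma 2 to $h^{s/2}$ times the product weights. With probability tending to one, every $\widehat m_S(\mathbf x)$ is then within $o(\delta)$ of its mean.

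If $S$ contains a noncontributing $l$, that mean does not depend on $x_l$. The criterion is then $o(\delta)$.

If $S=\mathcal M_*$, the mean is $m(\sum_k\beta_kx_k)+O(h^\rho)$. Since $\mathbb E\,m(T)=0$, the oscillation of $m$ on $[0,B]$ is at least $\delta$. For each $l$, it is therefore at least $c\delta$ on some interval $[t,t+\beta_l]\subset[0,B]$. This interval is swept out by varying $x_l$ alone, with the other coordinates suitably fixed. Rounding to the grid costs $O(n^{-\min(\rho,1)})=o(\delta)$. So the criterion is at least $c\delta/2$ when $c_0$ is small. ∎
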